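# Choosing the numbers of components of a Tucker model: approximation within (1+√N)/2, and its limits

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper treats the least squares fitting of a Tucker model when the numbers of components have to be chosen along with the components themselves. With $N$ reduced modes, the usual starting solution consists of eigenvectors of cross-product matrices. Its loss is at most $N$ times the optimum, and alternating least squares has no better general guarantee.

We show that a convex problem supplies other eigenvectors, for which $N$ is replaced by

$$\alpha=\frac{1+\sqrt N}{2}.$$

This is about 1.21 instead of 2 for the Tucker 2 model, and 1.37 instead of 3 for the general three-mode model. Nothing is assumed about the data. The guarantee concerns the lower convex hull of the loss as a function of the numbers of components, and also the loss plus a price for each component. It does not concern a single solution with prescribed numbers of components.

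Unless P = NP, the factor cannot be brought arbitrarily close to 1 in polynomial time, even for the Tucker 2 model. Under the same assumption, its order $\sqrt N$ is best possible up to a factor $O(\log^2 N)$.

The first chapter contains the notation and four quoted theorems,

the second states the fitting problems and reviews earlier work,

the third proves the approximation theorem and gives a lower bound on the loss which can be checked by computing eigenvalues,

the fourth describes an algorithm and its convergence,

the fifth proves the two hardness theorems,

and the sixth works out two examples.

The appendix proves a combinatorial lemma needed in the fifth chapter.

## CHAPTER ONE

## Notation, terminology and quoted theorems

### 1.1. Arrays

All matrices are real. A prime denotes transposition and $S^+$ is the Moore–Penrose inverse. Norms and inner products are Euclidean. For symmetric matrices, $A\le B$ means that $B-A$ is positive semidefinite.

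The data form an array $Z$ of size $d_1\times\dots\times d_N\times n$, with $N\ge2$. The first $N$ modes are to be reduced and the last is not. We write $Z=(Z_1,\dots,Z_n)$ and call the $Z_k$ *planes*, also when $N>2$. The case $N=2$ is the Tucker 2 model, and the case $n=1$ is the general Tucker model with $N$ modes.

If $A_i$ is a $d_i\times d_i$ matrix, $A_iZ$ is the result of applying it along mode $i$. Operators belonging to different modes commute. The unfolding of $Z$ into a matrix with $d_i$ rows is $Z_{(i)}$, so that

$$\langle Y,A_iZ\rangle=\operatorname{Tr}A_iZ_{(i)}Y_{(i)}'. \tag{1.1}$$

### 1.2. Solutions and their loss

A *solution* is a tuple $P=(P_1,\dots,P_N)$ of orthogonal projectors onto the component spaces. Its *numbers of components* are $r(P)=(\operatorname{rank}P_1,\dots,\operatorname{rank}P_N)$, where zero is allowed. With the best core its *loss* is

$$\sigma(P)=\|Z-P_1\cdots P_NZ\|^2 .$$

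A *mixture* is a finite probability distribution over solutions.

To include a plane *with weight* $w$ is to multiply its contribution to the loss by $w$. For rational $w=a/b>0$ this can be done with rational data of polynomial size: expanding $ab$ in base 4 writes $w=ab/b^2$ as a short sum of rational squares.

For unit vectors $v_i$, the plane $v_1\otimes\dots\otimes v_N$ contributes

$$1-\prod_i(1-v_i'A_iv_i),\qquad A_i=I-P_i. \tag{1.2}$$

### 1.3. Quoted theorems

**Theorem 1.1** (Fan, 1949). Let $M$ be symmetric and $k$ an integer not exceeding its order, $k\ge0$. The minimum of $\operatorname{Tr}AM$ over $0\le A\le I$ with $\operatorname{Tr}A=k$ is the sum of the $k$ smallest eigenvalues of $M$.

The next three theorems are used only for hardness.

**Theorem 1.2** (Berman and Karpinski, 1999). There is a $\kappa>0$ such that it is NP-hard to estimate within $\kappa v$ the maximum cut of a 3-regular graph on $v$ vertices, multiple edges being allowed.

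A *unique game* is a bipartite graph on $U\cup W$ with a permutation $\pi_{uw}$ of $\{1,\dots,R\}$ for each edge. A labelling $\ell$ of the vertices *satisfies* the edge if $\pi_{uw}(\ell(u))=\ell(w)$.

**Theorem 1.3** (Bhangale and Khot, 2022). For every $\epsilon>0$ there is an $R$ such that it is NP-hard to distinguish the following two kinds of unique games, regular on the side $U$:

a. some labelling satisfies all edges at a fraction at least $\frac12-\epsilon$ of the vertices of $U$;

b. no labelling satisfies more than a fraction $\epsilon$ of the edges.

This theorem does not assume the unique games conjecture.

Give $\mathbb Z_L^R$ the uniform distribution. Let $F=\sum_JF_J$ be the analysis of variance decomposition of a function on it, where $J$ runs through the subsets of $\{1,\dots,R\}$. Put

$$\operatorname{Stab}_\rho F=\sum_J\rho^{|J|}\,\mathrm EF_J^2,\qquad \operatorname{Inf}_j^DF=\sum_{J\ni j,\ |J|\le D}\mathrm EF_J^2 .$$

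**Theorem 1.4** (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 4.4). Given $L$, $0<\rho<1$ and $\delta>0$, there are $D$ and $\chi>0$, independent of $R$, with the following property. If $0\le F\le1$ and $\operatorname{Inf}^D_jF\le\chi$ for all $j$, then

$$\operatorname{Stab}_\rho F\le(\mathrm EF)^{2/(1+\rho)}+\delta .$$

We have replaced the Gaussian stability in their statement by its usual hypercontractive upper bound.

## CHAPTER TWO

## Fitting problems for the Tucker model

### 2.1. Prescribed numbers of components

**Problem (I).** Given an integer vector $r$, minimize $\sigma(P)$ subject to $r(P)=r$. We write $\sigma(r)$ for the minimum.

For an ordinary matrix the singular value decomposition solves (I). For three-mode arrays the problem is NP-hard (Hillar and Lim, 2013).

Tucker (1966) took the leading eigenvectors of each $Z_{(i)}Z_{(i)}'$. Kroonenberg and de Leeuw (1977) used these to start their alternating least squares algorithm TUCKALS2. They noted that a global optimum could not be guaranteed, and they wished for a start which optimizes something relevant to the problem. That wish is our point of departure.

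Let $\tau_i$ be the sum of the $d_i-r_i$ smallest eigenvalues of $Z_{(i)}Z_{(i)}'$. Tucker's solution $P^0$ satisfies

$$\frac1N\sum_i\tau_i\le\sigma(r)\le\sigma(P^0)\le\sum_i\tau_i \tag{2.1}$$

(see De Lathauwer, De Moor and Vandewalle, 2000). Fahrbach and Ghadiri (2025) showed that the resulting factor $N$ is sharp. For $N\ge3$ they showed the same for sequential truncation and for alternating least squares. Song, Woodruff and Zhong (2019) obtain factors close to 1, but they allow either more components or a computing time exponential in the number of components.

### 2.2. Numbers of components to be chosen

In practice $r$ is seldom known. Timmerman and Kiers (2000) and Ceulemans and Kiers (2006) plot the fit against the size of the model, and the latter explicitly retain only the models on the convex hull of the plot. This leads to two problems.

**Problem (II).** Given a real vector $r$ with $0\le r_i\le d_i$, find the smallest mean loss $h(r)$ of a mixture whose mean numbers of components are $r$.

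We call $h$ the *hull*. It is the largest convex function lying below the values $\sigma(r)$.

**Problem (III).** Given prices $\lambda_1,\dots,\lambda_N\ge0$, minimize $\sigma(P)+\lambda'r(P)$ over all solutions.

With equal prices, the minimizers of (III) are the models on the hull of the plot of loss against $\sum r_i$.

**Definition 2.1.** A solution $\hat P$ is a *$\gamma$-solution* of (III), with tolerance $\varepsilon$, if

$$\sigma(\hat P)+\lambda'r(\hat P)\le\gamma\,\sigma(P)+\lambda'r(P)+\varepsilon\quad\text{for all }P.$$

A *$\gamma$-estimate* of the hull is a number between $h(r)/\gamma-\varepsilon$ and $h(r)+\varepsilon$. *Polynomial time* means polynomial in the length of the input, with $Z$ written out in full, and in $\log(1/\varepsilon)$.

The factor $\gamma$ multiplies only the loss. In combinatorial optimization such guarantees are said to preserve the Lagrange multiplier (cf. Jain and Vazirani, 2001).

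Kiers and der Kinderen (2003) choose among the truncations of Tucker's eigenvectors. By (2.1) these truncations contain an $N$-solution, and section 6.1 shows that no smaller factor holds for them. Ghadiri, Fahrbach, Fu and Mirrokni (2023) choose $r$ under a budget on the number of parameters, again with a factor of about $N$.

The familiar convex methods for the Tucker model relax the ranks of the fitted array (Tomioka, Hayashi and Kashima, 2010; Romera-Paredes and Pontil, 2013). We shall relax the projectors instead.

## CHAPTER THREE

## A convex approximation of the hull

### 3.1. The relaxed loss

A *relaxed solution* is a tuple $A=(A_1,\dots,A_N)$ of symmetric matrices with $0\le A_i\le I$. The matrix $A_i$ takes the place of $I-P_i$. Let $S=A_1+\dots+A_N$, regarded as an operator on arrays, and define

$$\varphi(A)=\sum_{i=1}^N\langle A_iZ,\;S^+A_iZ\rangle .$$

**Problem (IV).** Minimize $\varphi(A)$ over the relaxed solutions with $\operatorname{Tr}A_i=d_i-r_i$ for all $i$. We write $\beta(r)$ for the minimum.

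Four lemmas precede the comparison of $\beta$ with $h$. For nonnegative $a=(a_1,\dots,a_N)$ put $q(a)=\sum a_i^2/\sum a_i$, with $q(0)=0$.

**Lemma 3.1.** $q(a)\le\max_ia_i\le\alpha\,q(a)$.

*Proof.* The first inequality is clear. For the second we may assume that $a_1=1$ is the largest entry. We have $x-\alpha x^2\le1/(4\alpha)$ for all $x$, and $4\alpha(\alpha-1)=N-1$. Hence

$$\sum_i(a_i-\alpha a_i^2)\le1-\alpha+\frac{N-1}{4\alpha}=0. \qquad\blacksquare$$

Equality holds on the right when $a$ is proportional to $(2\alpha,1,\dots,1)$.

Let $u_{i1},\dots,u_{id_i}$ be orthonormal eigenvectors of $A_i$, with eigenvalues $a_{i1},\dots,a_{id_i}$. For a multi-index $j=(j_1,\dots,j_N)$ put

$$u_j=u_{1j_1}\otimes\dots\otimes u_{Nj_N},\qquad a(j)=(a_{1j_1},\dots,a_{Nj_N}),\qquad w_j=\sum_k\langle Z_k,u_j\rangle^2 .$$

**Lemma 3.2.** $\varphi(A)=\sum_jw_j\,q(a(j))$. If $A_i=I-P_i$ for a solution $P$, then $\varphi(A)=\sigma(P)$.

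*Proof.* The $u_j$ form an orthonormal basis of common eigenvectors of the $A_i$ and $S$. This gives the formula. For projectors, $q(a(j))$ is 0 if $P_1\cdots P_N$ fixes $u_j$, and 1 if it annihilates $u_j$. ∎

For arrays $Y=(Y_1,\dots,Y_N)$, each of the size of $Z$, define the *corrected cross-product matrices*

$$M_i(Y)=Z_{(i)}(Y_i)_{(i)}'+(Y_i)_{(i)}Z_{(i)}'-\sum_{l=1}^N(Y_l)_{(i)}(Y_l)_{(i)}' .$$

**Lemma 3.3.** For every relaxed solution,

$$\varphi(A)=\max_Y\sum_i\operatorname{Tr}A_iM_i(Y).$$

The maximum is attained exactly when $SY_i=A_iZ$ for all $i$. The function $\varphi$ is convex and has Lipschitz constant $\Lambda=3\sqrt N\|Z\|^2$.

*Proof.* Since $0\le A_i\le S$, the array $A_iZ$ lies in the range of $S$. By (1.1), and by completing the square,

$$\sum_i\operatorname{Tr}A_iM_i(Y)=\sum_i\big(2\langle Y_i,A_iZ\rangle-\langle Y_i,SY_i\rangle\big)=\varphi(A)-\sum_i\big\|S^{1/2}(Y_i-S^+A_iZ)\big\|^2. \tag{3.1}$$

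This proves the formula. A maximum of linear functions is convex, and $M(Y)$ is a subgradient for every maximizing $Y$.

Now take $Y_i=S^+A_iZ$. In the basis $u_j$ this multiplies the entries of $Z$ by nonnegative numbers whose sum over $i$ is at most 1. Hence $\sum\|Y_i\|^2\le\|Z\|^2$ and $\|M_i(Y)\|\le3\|Z\|^2$. Every relaxed solution thus has a subgradient of norm at most $\Lambda$. ∎

The convexity is an instance of the joint convexity of $AS^{-1}A$ (Lieb and Ruskai, 1974). For $N=2$, $q(a,b)$ is $a+b$ minus the harmonic mean, and the lemma amounts to the concavity of the parallel sum of Anderson and Duffin (1969).

For $0\le\theta\le1$, let $P_i(\theta)$ project onto the eigenvectors of $A_i$ with eigenvalue at most $\theta$. The same $\theta$ is used in all modes. These *threshold solutions* $P(\theta)$ are nested, and there are at most $1+\sum d_i$ of them. The use of a common threshold is borrowed from the minimization of submodular functions (Lovász, 1983).

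**Lemma 3.4.**

$$\int_0^1\operatorname{rank}P_i(\theta)\,d\theta=d_i-\operatorname{Tr}A_i,\qquad\int_0^1\sigma(P(\theta))\,d\theta\le\alpha\,\varphi(A).$$

*Proof.* An eigenvector with eigenvalue $a$ is retained for a set of $\theta$ of length $1-a$. This gives the first statement.

The array $u_j$ is discarded exactly when $\theta<\max_ia_{ij_i}$. The second integral therefore equals $\sum_jw_j\max_ia_{ij_i}$. Apply lemmas 3.1 and 3.2. ∎

### 3.2. The approximation theorem

**Theorem 3.5.** For every array $Z$ the following hold.

a. For every $r$,
$$\beta(r)\le h(r)\le\frac{1+\sqrt N}{2}\,\beta(r).$$

b. The threshold solutions of a minimizer of (IV), with $\theta$ uniform, form a mixture with mean numbers of components exactly $r$ and mean loss at most $\alpha h(r)$.

c. Let $\hat A$ minimize the convex function
$$\alpha\,\varphi(A)+\sum_i\lambda_i(d_i-\operatorname{Tr}A_i) \tag{3.2}$$
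over all relaxed solutions. The threshold solution of $\hat A$ which is best for (III) is an $\alpha$-solution, with tolerance zero.

*Proof.* The minima exist by continuity and compactness.

Take any mixture with mean numbers of components $r$, and let $A_i$ be the mean of $I-P_i$. Then $A$ is admissible in (IV). By lemmas 3.2 and 3.3, $\varphi(A)$ is at most the mean loss. Hence $\beta(r)\le h(r)$.

Lemma 3.4, applied to a minimizer of (IV), gives a mixture with mean $r$ and mean loss at most $\alpha\beta(r)$. This proves a and b.

For c, lemma 3.4 shows that the mean of $\sigma(P(\theta))+\lambda'r(P(\theta))$ is at most the value of (3.2) at $\hat A$. That value is at most the value at $A_i=I-P_i$ for any solution $P$, which is $\alpha\sigma(P)+\lambda'r(P)$. Some $\theta$ does no worse than the mean. ∎

In particular, if $r$ lies on the hull, that is if $\sigma(r)=h(r)$, then $\beta(r)$ determines the minimum of (I) within the factor $\alpha$.

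### 3.3. The bound in terms of eigenvalues

**Theorem 3.6.** Let $r$ be an integer vector, and let $\tau_i(Y)$ be the sum of the $d_i-r_i$ smallest eigenvalues of $M_i(Y)$.

a. $\beta(r)=\max_Y\sum_i\tau_i(Y)$. Thus every $Y$ gives a lower bound for $h(r)$ and $\sigma(r)$.

b. For the Tucker 2 model it suffices to maximize over the splittings $Z_k=X_k+W_k$ of the planes, with
$$M_1=\sum_k(Z_kZ_k'-2X_kX_k'),\qquad M_2=\sum_k(Z_k'Z_k-2W_k'W_k).$$

*Proof.* Lemma 3.3 and theorem 1.1 give $\beta(r)\ge\sum\tau_i(Y)$ for all $Y$.

The maximum in lemma 3.3 may be restricted to the compact convex set where all $\|Y_i\|\le\|Z\|$. The function (3.1) is linear in $A$ and concave in $Y$. By the minimax theorem we may interchange minimum and maximum, and theorem 1.1 evaluates the inner minimum. This proves a.

For $N=2$, add to each $S^+A_iZ$ half of the component of $Z$ in the kernel of $S$. The result still maximizes (3.1), still has $\|Y_i\|\le\|Z\|$, and satisfies $Y_1+Y_2=Z$. The minimax argument therefore applies with this extra linear restriction. Substituting $Y_1=W$ and $Y_2=X$ gives b. ∎

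The equal split $Y_i=Z/N$ gives $M_i=Z_{(i)}Z_{(i)}'/N$. It reproduces Tucker's eigenvectors and the lower bound in (2.1). The improvement from $N$ to $\alpha$ comes from choosing the split optimally.

To sum up:

1. one convex problem determines the hull at a given point within the factor $\alpha$;
2. its eigenvectors give nested solutions which attain that factor on average, with no extra components on average;
3. the accompanying lower bound can be verified by $N$ eigendecompositions.

## CHAPTER FOUR

## An alternating method for the relaxed problem

### 4.1. The algorithm

Start with $A_i=(1-r_i/d_i)I$ and choose a step size $\eta$. One iteration consists of two substeps.

*Y substep.* Compute $Y_i=S^+A_iZ$. To do so, rotate $Z$ to the eigenvectors of the $A_i$, multiply entry $j$ of each plane by $a_{ij_i}/\sum_la_{lj_l}$ (with $0/0=0$), and rotate back.

*A substep.* Compute the eigendecomposition of $A_i-\eta M_i(Y)$. Replace each eigenvalue $a$ by $\min(1,\max(0,a+c_i))$, where $c_i$ is chosen to make the trace $d_i-r_i$. The result is the new $A_i$.

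At the end, form the threshold solutions of the iterate with the smallest $\varphi$. They may be used as starts for TUCKALS2 or any other monotone method, which preserves the guarantee.

### 4.2. Convergence and computing time

**Theorem 4.1.** Let $Z\ne0$, $d=\sum d_i$ and $\eta=\sqrt d/(\Lambda\sqrt K)$. The best of the first $K$ iterates satisfies

$$\varphi(A)\le\beta(r)+3\|Z\|^2\sqrt{Nd/K}.$$

*Proof.* The algorithm is the projected subgradient method, and the usual argument applies. Let $\hat A$ solve (IV). The A substep is the Euclidean projection onto the admissible set, so

$$\|A^{k+1}-\hat A\|^2\le\|A^k-\hat A\|^2-2\eta\big(\varphi(A^k)-\beta(r)\big)+\eta^2\Lambda^2 .$$

The initial squared distance is at most $d$. Summing over $k$ bounds the average excess by $d/(2\eta K)+\eta\Lambda^2/2=\Lambda\sqrt{d/K}$. ∎

For high accuracy the same subgradients can be used in the ellipsoid method.

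**Theorem 4.2.** For rational input, an $\alpha$-estimate of the hull and an $\alpha$-solution of (III), each with tolerance $\varepsilon$, can be computed in polynomial time.

*Proof.* Assume $Z\neq0$. Consider the pairs $(A,y)$ with $A$ admissible and $\varphi(A)\le y\le2\|Z\|^2$. For (III), admissible means only $0\le A_i\le I$. Since $0\le\varphi\le\|Z\|^2$, this convex set has explicit inner and outer balls in its affine hull, centred at multiples of the identity.

Separation is possible in rational arithmetic. The conditions $0\le A_i\le I$ are tested by elimination, and a solution of the linear equations $SY_i=A_iZ$ gives both $\varphi(A)$ and a subgradient. The ellipsoid method therefore minimizes (IV) or (3.2) to any tolerance in polynomial time (Grötschel, Lovász and Schrijver, 1988, chapter 4).

A small move towards the centre makes the result admissible. An approximate eigendecomposition, computed with rational rotations, then replaces it by a nearby admissible tuple whose eigendecomposition is known exactly. By the Lipschitz bound, both changes can be absorbed in $\varepsilon$. Now apply lemma 3.4 as in theorem 3.5. ∎

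## CHAPTER FIVE

## Limits to further improvement

### 5.1. The Tucker 2 model

Take a 3-regular graph with $v$ vertices and maximum cut $\mu$, and a rational $\eta$ with $0<\eta\le1/100$. Both modes have a basis consisting of $e_0$ and two vectors $e_{x1},e_{x2}$ for each vertex $x$. Put $f_x=e_{x1}+e_{x2}$, and give both modes the price $\lambda=\frac32+3\eta$. The planes are:

a. $e_{xa}e_{xa}'$ for all $x$ and $a=1,2$, with weight 2;

b. $e_{xa}e_{yb}'$ for all ordered adjacent pairs $(x,y)$, counted with multiplicity, and $a\ne b$, with weight $2\eta$;

c. $f_xe_0'$ and $e_0f_x'$ for all $x$, with weight $\frac12$;

d. $e_0e_0'$, with weight $2\lambda$.

Then $\|Z\|^2=(6+12\eta)v+2\lambda\le8v$.

**Lemma 5.1.** The minimum of (III) for these data is $C-3\eta\mu-\vartheta$, where $C$ is an explicit function of $v$ and $\eta$, and $0\le\vartheta\le324\eta^2v$.

*Proof.* Call the projectors $P$ and $Q$. We maximize the fitted sum of squares minus $\lambda(\operatorname{Tr}P+\operatorname{Tr}Q)$. Write the diagonal block of $P$ at $x$ as

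$$\frac12\begin{pmatrix}1+u_x+z_x&\xi_x\\ \xi_x&1+u_x-z_x\end{pmatrix},$$

and use tildes for $Q$. The four kinds of planes contribute, respectively, the terms

$$(1+u_x)(1+\tilde u_x)+z_x\tilde z_x,\qquad \eta\big[(1+u_x)(1+\tilde u_y)-z_x\tilde z_y\big],$$

$$\tfrac12(1+u_x+\xi_x)Q_{00}+\tfrac12(1+\tilde u_x+\tilde\xi_x)P_{00},\qquad2\lambda P_{00}Q_{00}.$$

Since $2P_{00}Q_{00}\le P_{00}+Q_{00}$, it is best to take $P_{00}=Q_{00}=1$. The terms linear in $u$ and $\tilde u$ then cancel against the price. Apart from the constant $-(1+3\eta)v$, what remains is

$$F=\sum_xg_x+\eta\sum_{(x,y)}(u_x\tilde u_y-z_x\tilde z_y),\qquad g_x=u_x\tilde u_x+z_x\tilde z_x+\tfrac12(\xi_x+\tilde\xi_x).$$

Each block lies between 0 and $I$, and $F$ is affine in each block. Its maximum over all such blocks is therefore attained when they are projectors, and these are realized by block diagonal $P$ and $Q$. So we may assume that each block has either $u=\pm1$ and $z=\xi=0$, or rank one with $u=0$ and $z^2+\xi^2=1$.

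Put $\delta_x=\frac54-g_x$ and $\zeta=\sqrt3/2$. Let $s_x=\pm1$ be the sign of $z_x$, chosen arbitrarily if $z_x=0$. We claim that $\delta_x\ge0$ and

$$\Delta_x:=\max\big(|u_x|,\ |\tilde u_x|,\ |z_x-s_x\zeta|,\ |\tilde z_x-s_x\zeta|\big)\le4\sqrt{\delta_x}.$$

If the two blocks at $x$ are not both of rank one, then $g_x\le1$ and $\Delta_x\le2$, so the claim holds. If both have rank one, then

$$2\delta_x=(\xi_x-\tfrac12)^2+(\tilde\xi_x-\tfrac12)^2+(z_x-\tilde z_x)^2,$$

$$|z_x-s_x\zeta|=\frac{|\frac14-\xi_x^2|}{|z_x|+\zeta}\le\sqrt3\,|\xi_x-\tfrac12|.$$

The triangle and Cauchy–Schwarz inequalities now give $\Delta_x\le2\sqrt{2\delta_x}$, which proves the claim.

Each edge term is at most $-\frac34s_xs_y+2\Delta_x+\Delta_y$. Moreover $-\sum_{(x,y)}s_xs_y\le4\mu-3v$. Hence

$$F\le\tfrac54v+\tfrac34\eta(4\mu-3v)+\sum_x\big(36\eta\sqrt{\delta_x}-\delta_x\big),$$

and the last sum is at most $324\eta^2v$.

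Conversely, take the signs $s_x$ from a maximum cut, and put $u_x=\tilde u_x=0$, $\xi_x=\tilde\xi_x=\frac12$ and $z_x=\tilde z_x=s_x\zeta$. Then $F=\frac54v+\frac34\eta(4\mu-3v)$. ∎

**Theorem 5.2.** There is a $\gamma>1$ such that, unless P = NP, neither $\gamma$-solutions of (III) nor $\gamma$-estimates of the hull can be computed in polynomial time for the Tucker 2 model.

*Proof.* Let $\gamma=1+\varepsilon$, with tolerance $\varepsilon$. A $\gamma$-solution gives the minimum of (III) within $\varepsilon\|Z\|^2+\varepsilon\le9\varepsilon v$. So do $\gamma$-estimates at all integer $r$, because that minimum equals $\min_r[h(r)+\lambda(r_1+r_2)]$.

Lemma 5.1 then gives $\mu$ within $(108\eta+3\varepsilon/\eta)v$. Take $\eta\le\kappa/216$ and $\varepsilon\le\kappa\eta/6$, and apply theorem 1.2. ∎

### 5.2. Covering systems

A *covering system* with $L$ labels has a finite set $V$ of *groups*. Its *points* are the pairs $(g,a)$ with $g\in V$ and $1\le a\le L$. It also has a random *test* $t$ with finitely many values, and for each test a distribution $\nu_t$ on the points. All probabilities are rational.

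A *selection* is a set $T$ of points containing at most one point from each group.

**Lemma 5.3.** Fix $m\ge2$, $L=4^m$ and $\delta>0$. It is NP-hard to distinguish the following two kinds of covering systems.

YES: some selection $T$ of size $\lceil|V|/3\rceil$ has $\Pr_t[\nu_t(T)>0]\le m/L$.

NO: every selection $T$ has
$$\mathrm E_t\min\big(1,L\nu_t(T)\big)\ge\frac{|T|}{16|V|}-\delta.$$

The proof is in the appendix. We need the NO property for functions as well as for sets. Write $\nu_t(f)$ for the mean of $f$ under $\nu_t$.

**Lemma 5.4.** In a NO system, let $f\ge0$ be a function on the points, and put $s_g=\min\big(1,\sum_a\sqrt{f(g,a)}\big)$. Then

$$|V|\;\mathrm E_t\min\big(1,4L^2\nu_t(f)\big)\ge\sum_g\Big(\frac{s_g^2}{16}-\delta\Big).$$

*Proof.* Put $z=\sqrt f$. In a group with $y=\sum_az(g,a)>0$, call $a$ *large* if $z(g,a)\ge y/(2L)$. The sum $y^*$ of $z$ over the large labels is at least $y/2$.

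Draw a random selection $T$ which contains a large point $(g,a)$ with probability $s_g^2z(g,a)/y^*$, and which contains no other points. This is possible because these probabilities sum to $s_g^2\le1$ in each group. Each of them is at most $2yz(g,a)\le4Lf(g,a)$.

Thus $\mathrm E|T|=\sum s_g^2$ and $\mathrm E_T\,L\nu_t(T)\le4L^2\nu_t(f)$. Average the NO inequality over $T$, and use that $\min(1,\cdot)$ is concave and increasing. ∎

### 5.3. Many modes

Fix $N\ge1024$. Let $m$ be the largest integer for which $L=4^m$ satisfies $4L^2\le N$. Then

$$m\ge2,\qquad m\le\tfrac14\log_2N,\qquad L\ge\sqrt N/8. \tag{5.1}$$

Take a covering system with $\delta=1/(256(3L)^m)$, and put $b=\lceil|V|/3\rceil$.

We shall build data in which a direction can be discarded cheaply only if it runs down a tree, with a selection deciding which branch it takes. Its size is halved at each level, so that little of it reaches the leaves.

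Every mode has the same dimension $d$. Its basis consists of $e_0$ and one vector $e_\omega$ for each *node*

$$\omega=(g_1,\dots,g_m;\ a_1,\dots,a_j),\qquad g_l\in V,\quad1\le a_l\le L,\quad0\le j\le m.$$

We call $j$ the depth. Nodes of depth $m$ are *leaves* and the others are *inner*. An inner node $\omega$ has $L$ children $\omega a$, obtained by appending a label. Put

$$c_\omega=e_\omega-2\sum_ae_{\omega a}.$$

A *context* $\mathcal C$ of level $j$, where $1\le j\le m$, fixes all $g_l$ with $l\ne j$ and the labels $a_1,\dots,a_{j-1}$. Each point $x=(g_j,a_j)$ completes it to a node $\mathcal C(x)$ of depth $j$. The points of one group give the children of one inner node. Every inner node arises in this way from exactly one context and one group.

The planes are:

a. $e_0\otimes\dots\otimes e_0$, with weight 1;

b. for each mode $i$ and leaf $\omega$, the product with $e_\omega$ in mode $i$ and $e_0$ elsewhere, with weight $1/N$;

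c. for each mode $i$ and inner node $\omega$, the product with $c_\omega$ in mode $i$ and $e_0$ elsewhere, with weight $1/N$;

d. for each context $\mathcal C$ and points $x_1,\dots,x_N$, the product $e_{\mathcal C(x_1)}\otimes\dots\otimes e_{\mathcal C(x_N)}$, with weight $|V|\,\mathrm E_t\prod_i\nu_t(x_i)$.

For fixed $N$ this array has polynomial size. Let $r_i=d-b^m$ for all $i$.

**Lemma 5.5.** For a YES system, $\sigma(r)\le4m^2b^m/L$.

*Proof.* Let $T$ be the selection. For each tuple $((g_1,a_1),\dots,(g_m,a_m))$ in $T^m$ form the vector

$$u=\sum_{j=0}^m2^{-j}e_{(g_1,\dots,g_m;\ a_1,\dots,a_j)}.$$

Different tuples have different $(g_1,\dots,g_m)$, so these $b^m$ vectors have disjoint supports. In every mode let $I-P_i$ project onto their span.

Each $u$ is orthogonal to $e_0$ and to all $c_\omega$, so planes a and c have no loss. Each $u$ has norm at least 1 and a single nonzero leaf entry, equal to $2^{-m}$. Planes b therefore lose at most $b^m/L$.

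A plane of kind d has a loss only if one of its nodes lies in the support of some $u$. At each level just $b^{m-1}$ contexts contain such nodes, and in each of them these are the nodes $\mathcal C(x)$ with $x\in T$. In one such context the affected planes have total weight at most

$$|V|\Pr_t[\nu_t(T)>0]\le3bm/L.$$

There are $m$ levels, so the total loss is at most $(1+3m^2)b^m/L$. ∎

**Lemma 5.6.** For a NO system, every solution $P$ satisfies

$$\frac1N\sum_i(d-\operatorname{rank}P_i)\le256\,\sigma(P)+\frac{b^m}2 .$$

*Proof.* Put $A_i=I-P_i$, and let $\bar A$ be the average of these $d\times d$ matrices. The left side is $\operatorname{Tr}\bar A$. Let $\sigma_a,\dots,\sigma_d$ be the losses on the four kinds of planes. Expression (1.2) is at least each $v_i'A_iv_i$. Hence

$$\sigma_a\ge\bar A_{00},\qquad\sigma_b\ge\sum_{\text{leaves}}\bar A_{\omega\omega},\qquad\sigma_c\ge\sum_{\text{inner}}c_\omega'\bar Ac_\omega .$$

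Fix a context $\mathcal C$. Let $f_i(x)$ be the diagonal entry of $A_i$ at $\mathcal C(x)$, and let $f$ be the average of the $f_i$. By (1.2), the loss in this context is

$$|V|\,\mathrm E_t\Big[1-\prod_i\big(1-\nu_t(f_i)\big)\Big]\ \ge\ |V|\,\mathrm E_t\big[1-\exp(-N\nu_t(f))\big]\ \ge\ \frac{|V|}2\,\mathrm E_t\min\big(1,4L^2\nu_t(f)\big).$$

For an inner node put $s_\omega=\min\big(1,\sum_a\sqrt{\bar A_{\omega a,\omega a}}\big)$. Lemma 5.4, summed over all contexts, gives

$$\sigma_d\ge\sum_{\text{inner}}\Big(\frac{s_\omega^2}{32}-\frac\delta2\Big).$$

The triangle inequality for the seminorm $\|\bar A^{1/2}\cdot\|$ gives

$$\sqrt{\bar A_{\omega\omega}}\le\sqrt{c_\omega'\bar Ac_\omega}+2\sum_a\sqrt{\bar A_{\omega a,\omega a}} .$$

Together with $\bar A_{\omega\omega}\le1$, this yields $\bar A_{\omega\omega}\le2c_\omega'\bar Ac_\omega+8s_\omega^2$.

There are at most $|V|^mL^m\le(3L)^mb^m$ inner nodes. Adding all diagonal entries, we obtain

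$$\operatorname{Tr}\bar A\le\sigma_a+\sigma_b+2\sigma_c+256\,\sigma_d+128\,\delta\,(3L)^mb^m .$$

The last term equals $b^m/2$. ∎

**Theorem 5.7.** Fix $N\ge1024$ and let

$$\gamma=2^{-11}\,\frac{\sqrt N}{(\log_2N)^2}.$$

Unless P = NP, neither $\gamma$-estimates of the hull nor $\gamma$-solutions of (III) can be computed in polynomial time for arrays with $N$ reduced modes. The same holds for the general Tucker model with $N+1$ modes.

*Proof.* By (5.1), $\gamma\le L/(4096m^2)$. Take the tolerance $\varepsilon=1/(2048L)$.

For a YES system, $h(r)\le4m^2b^m/L$. For a NO system, averaging lemma 5.6 over a mixture gives $h(r)\ge b^m/512$, and hence $h(r)/\gamma\ge8m^2b^m/L$. A $\gamma$-estimate thus distinguishes the two cases.

For (III) take $\lambda_i=1/(256N)$, and subtract the constant $d\sum\lambda_i$ from the objective. For a NO system, every solution has value at least $-b^m/512$, by lemma 5.6. For a YES system, lemma 5.5 shows that a $\gamma$-solution has value at most

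$$\frac{b^m}{1024}-\frac{b^m}{256}+\varepsilon<-\frac{b^m}{512}.$$

Again the two cases are distinguished. Lemma 5.3 now gives the first statement.

For the second, regard the last mode as reducible, with $r_{N+1}=n$ or with price zero. Mean rank $n$ forces full rank throughout a mixture. At price zero, replacing the last projector by $I$ cannot increase the objective. ∎

The constant $2^{-11}$ has not been optimized, and the theorem is informative only for large $N$. With theorem 4.2 it shows that, unless P = NP, the best factor attainable in polynomial time is $N^{1/2+o(1)}$. We have not determined the logarithmic factors, nor the exact best factor for $N=2$.

## CHAPTER SIX

## Two illustrations

### 6.1. Data on which Tucker's eigenvectors lose the factor N

Let every mode have the basis $e_0,e_1,\dots,e_{K+1}$ with $K\ge1$, and let $1/N<w<1$. The planes are:

a. $e_0\otimes\dots\otimes e_0$, with weight $N^2K$;

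b. $e_1\otimes\dots\otimes e_1$, with weight 1;

c. for each mode $i$ and each $j\ge2$, the product with $e_j$ in mode $i$ and $e_0$ elsewhere, with weight $w$.

The cross-product matrices are diagonal. They have a large entry at $e_0$, the entry 1 at $e_1$, and $w$ elsewhere.

Suppose one direction is to be discarded in each mode. Tucker's solution discards it from the span of $e_2,\dots,e_{K+1}$ and loses $Nw$. For $N=2$, TUCKALS2 keeps these component spaces, because they are invariant under the positive definite matrices in its substeps. Discarding $e_1$ everywhere loses only 1.

Now choose $Y$ by splitting planes a and b equally and giving each plane c wholly to its own mode $i$. Then

$$M_i(Y)=\operatorname{diag}\big(NK-(N-1)Kw,\ 1/N,\ w,\dots,w\big).$$

The smallest eigenvalue is $1/N$, and it is simple. By lemma 3.3, $\beta(r)=1$ and the only minimizer of (IV) is $A_i=e_1e_1'$. The convex problem thus finds the global optimum and proves its optimality.

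Letting the numbers of components vary does not rescue Tucker's eigenvectors. Take a common price $\lambda<w$ and $K\ge2N\lambda/(w-\lambda)$. A truncation which discards $k_i$ directions in mode $i$ loses at least $w\sum\min(k_i,K)$ and saves $\lambda\sum k_i$. By the choice of $K$, it never does better than discarding nothing. Comparison with discarding $e_1$ shows that it can be a $\gamma$-solution with tolerance zero only if $\gamma\ge N\lambda$. This bound tends to $N$ as $\lambda$ and $w$ tend to 1.

### 6.2. Data on which the factor α is approached

Let $d_i=n=d$ and $Z_k=e_k\otimes\dots\otimes e_k$. Each unfolding $Z_{(i)}$ has $d$ unit singular values, so $h(r)\ge d-r_1$.

Put $a_i=1-r_i/d$. The relaxed solution $A_i=a_iI$ gives $\beta(r)\le d\,q(a)$, and hence $h(r)/\beta(r)\ge a_1/q(a)$. Let $d$ grow, and choose integer $r$ so that $a$ tends to $(2\alpha,1,\dots,1)/(4\alpha)$. Then the ratio tends to $\alpha$. The constant in theorem 3.5a is therefore sharp for every $N$.

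## APPENDIX

## Proof of lemma 5.3

The proof follows the long code method of Khot, Kindler, Mossel and O'Donnell (2007), with a one-sided test of low correlation.

### A.1. Construction

Put $\rho=1/m$, $p=m/L$ and $\delta_1=\delta/L^2$. Take $D$ and $\chi$ from theorem 1.4 for $L$, $\rho$ and $\delta_1$. Take a unique game from theorem 1.3 with

$$\epsilon<\min\big(1/6,\ \delta_1\chi^2/(4D)\big).$$

The points are the pairs $(u,x)$ with $u\in U$ and $x\in\mathbb Z_L^R$. A group consists of the $L$ points obtained from one of them by adding a constant to all coordinates of $x$.

A test is a pair $t=(w,B)$. Here $w$ is the endpoint in $W$ of a uniformly chosen edge, and $B\subseteq\{1,\dots,R\}$ contains each index independently with probability $p$. A point is drawn from $\nu_t$ in three steps.

1. Choose a uniform edge $uw$ at $w$.
2. Choose $y\in\mathbb Z_L^R$ with independent coordinates. The coordinate $y_j$ is 0 with probability $\rho$ if $j\in B$, and is never 0 if $j\notin B$. Its nonzero values are equally likely.
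3. Return $(u,y\circ\pi_{uw})$, where $(y\circ\pi)_i=y_{\pi(i)}$.

Since $p\rho=1/L$, the vector $y$ is uniform when averaged over $B$. By regularity, $u$ is uniform when averaged over $w$. As $L$ and $R$ are constants, the system has polynomial size.

### A.2. The YES case

Let $\ell$ satisfy all edges at a set $U_0$ with $|U_0|\ge|U|/3$. The points $(u,x)$ with $u\in U_0$ and $x_{\ell(u)}=0$ form a selection of size at least $|V|/3$.

The test $(w,B)$ can produce such a point only if $y_{\ell(w)}=0$, which requires $\ell(w)\in B$. This has probability $m/L$. Any subset of size $\lceil|V|/3\rceil$ is therefore a selection of the required kind.

### A.3. The NO case

Let $T$ be a selection and put $\tau=|T|/|V|$. Let $f_u(x)$ be the indicator of $(u,x)\in T$. Let $F_w(y)$ be the mean of $f_u(y\circ\pi_{uw})$ over the edges at $w$, and put $\mu_w=\mathrm EF_w$. Then

$$\mu_w\le1/L,\qquad\mathrm E_w\mu_w=\tau/L,\qquad\nu_{(w,B)}(T)=\mathrm E[F_w(y)\mid B].$$

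*The second moment of one test.* In a single coordinate, consider the operator which conditions on whether $j\in B$ and then on $y_j$. It is symmetric and has rank two. Its nonzero eigenvalues are 1, on the constants, and the squared correlation between the events $y_j=0$ and $j\in B$. That squared correlation is

$$\rho\,\frac{1-p}{1-1/L}\le\rho .$$

Taking the tensor power over the $R$ coordinates gives

$$\mathrm E_B\,\nu_{(w,B)}(T)^2\le\operatorname{Stab}_\rho F_w .$$

*Ordinary vertices.* Call $w$ *ordinary* if $\operatorname{Inf}^D_jF_w\le\chi$ for all $j$. We have $(1-\rho)/(1+\rho)\ge1-2\rho$ and $L^{2\rho}=16$. For ordinary $w$, theorem 1.4 therefore gives

$$\operatorname{Stab}_\rho F_w\le\mu_w\,L^{-(1-\rho)/(1+\rho)}+\delta_1\le16\mu_w/L+\delta_1 .$$

*The other vertices.* These have total probability at most $\delta_1$. Suppose not, and label each of them with a $j$ for which $\operatorname{Inf}_j^DF_w>\chi$.

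Influences are convex in the function and are at most 1. So at least a fraction $\chi/2$ of the edges $uw$ at such a vertex have

$$\operatorname{Inf}^D_{\pi_{uw}^{-1}(j)}f_u\ge\chi/2.$$

The influences of $f_u$ sum to at most $D$, so at most $2D/\chi$ of its coordinates have influence at least $\chi/2$. Label $u$ with one of these at random, if there is one. The expected fraction of satisfied edges is at least $\delta_1\chi^2/(4D)>\epsilon$, a contradiction.

*Conclusion.* Put $X=L\nu_t(T)$. We have shown that

$$\mathrm EX=\tau,\qquad\mathrm EX^2\le16\tau+2\delta_1L^2=16\tau+2\delta .$$

For $X\ge0$ we have $\min(1,X)\ge X/8-X^2/256$. Hence

$$\mathrm E\min(1,X)\ge\frac\tau8-\frac{16\tau+2\delta}{256}\ge\frac\tau{16}-\delta. \qquad\blacksquare$$

## REFERENCES

Anderson, W.N. and Duffin, R.J. (1969). Series and parallel addition of matrices. *J. Math. Anal. Appl.* 26.

Berman, P. and Karpinski, M. (1999). On some tighter inapproximability results. *Proc. ICALP*.

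Bhangale, A. and Khot, S. (2022). UG-hardness to NP-hardness by losing half. *Theory of Computing* 18(5).

Ceulemans, E. and Kiers, H.A.L. (2006). Selecting among three-mode principal component models of different types and complexities: a numerical convex hull based method. *Brit. J. Math. Statist. Psych.* 59.

De Lathauwer, L., De Moor, B. and Vandewalle, J. (2000). A multilinear singular value decomposition. *SIAM J. Matrix Anal. Appl.* 21.

Fahrbach, M. and Ghadiri, M. (2025). A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693.

Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations I. *Proc. Nat. Acad. Sci.* 35.

Ghadiri, M., Fahrbach, M., Fu, G. and Mirrokni, V. (2023). Approximately optimal core shapes for tensor decompositions. *Proc. ICML*.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

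Hillar, C.J. and Lim, L.-H. (2013). Most tensor problems are NP-hard. *J. ACM* 60.

Jain, K. and Vazirani, V.V. (2001). Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48.

Khot, S., Kindler, G., Mossel, E. and O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.* 37.

Kiers, H.A.L. and der Kinderen, A. (2003). A fast method for choosing the numbers of components in Tucker3 analysis. *Brit. J. Math. Statist. Psych.* 56.

Kroonenberg, P.M. and de Leeuw, J. (1977). *TUCKALS2: A principal component analysis of three mode data*. Research bulletin, University of Leiden.

Lieb, E.H. and Ruskai, M.B. (1974). Some operator inequalities of the Schwarz type. *Adv. Math.* 12.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer.

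Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Ann. Math.* 171.

Romera-Paredes, B. and Pontil, M. (2013). A new convex relaxation for tensor completion. arXiv:1307.4653.

Song, Z., Woodruff, D.P. and Zhong, P. (2019). Relative error tensor low rank approximation. *Proc. SODA*.

Timmerman, M.E. and Kiers, H.A.L. (2000). Three-mode principal components analysis: choosing the numbers of components and sensitivity to local optima. *Brit. J. Math. Statist. Psych.* 53.

Tomioka, R., Hayashi, K. and Kashima, H. (2010). Estimation of low-rank tensors via convex optimization. arXiv:1010.0789.

Tucker, L.R. (1966). Some mathematical notes on three-mode factor analysis. *Psychometrika* 31.
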